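\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\om}{\omega}
\newcommand{\lmd}{\lambda}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Relaxation Orders in Bilevel Polynomial Optimization]
{A Sharp Lower Bound for the Lagrange Multiplier Expression Method
in Bilevel Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The method of Nie, Wang, Ye and Zhong for bilevel polynomial optimization
combines Lagrange multiplier expressions, cuts given by polynomial extensions,
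and Moment-SOS relaxations. With at least two variables on each level, we
construct an open set of problems on which the relaxation of order $l$ has error
at least $\kappa/l^2$. The constant $\kappa>0$ depends only on the problem. The
bound holds for every multiplier expression and any number of cuts, given by
polynomial or rational extensions of degree at most $2l$ with positive
denominators. One well chosen cut attains the bound up to a constant factor. For
simple bilevel problems in this set, with the usual constant extensions, the
order needed to solve the $k$th sub-problem exactly is at least exponential in
$k$. We also answer the question of whether the sub-problems have finite
convergence for generic data: this fails on an open set after the first cut.
\end{abstract}

\maketitle

\section{Introduction}

We study bilevel problems
\begin{equation}\label{bop}
\left\{\begin{array}{rl}
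F^*:=\min\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
\mathit{s.t.} & h(x,y)\ge 0,\quad y\in S(x),
\end{array}\right.
\end{equation}
where $S(x)$ consists of the global minimizers of
\[
(P_x)\qquad v(x):=\min\{f(x,z): z\in Z(x)\},\qquad
Z(x):=\{z\in\re^p: g(x,z)\ge 0\}.
\]
Here $F,f$ are polynomials and $g,h$ are tuples of polynomials. The problem is
\emph{simple} if $g$ does not depend on $x$. We write $\om=(x,y)$ and use three
nested sets $\mc F\subseteq\mc L\subseteq\mc U$. The set $\mc F$ is the feasible
set of \eqref{bop}, and
\[
\mc U:=\{\om: h(\om)\ge0,\ g(\om)\ge0\},\qquad
\mc L:=\{\om\in\mc U: y \text{ is a local minimizer of } (P_x)\}.
\]

Semidefinite methods for \eqref{bop} were given in \cite{JLLP,NWY}. Nie, Wang,
Ye and Zhong \cite{NWYZ} solve it through a sequence of polynomial optimization
problems $(P_k)$. In $(P_0)$, the condition $y\in S(x)$ is relaxed to the
Karush-Kuhn-Tucker (KKT) conditions, and the multipliers are eliminated by a
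\emph{Lagrange multiplier expression} (LME), following \cite{Nie19}. Each loop
then adds a cut
\begin{equation}\label{cut}
f(x,q(x,y))-f(x,y)\ge0,
\end{equation}
where the \emph{polynomial extension} $q$ takes its values in $Z(x)$. Rational
extensions are used in \cite{NYZ}, and the approach is carried over to
generalized semi-infinite programs in \cite{HN}.

Each $(P_k)$ is solved by the Moment-SOS hierarchy \cite{Las}. This hierarchy has
finite convergence for generic archimedean problems \cite{Nie14}. However, $(P_k)$
is never generic, since many of its constraints come from the same polynomial $f$.
Whether the hierarchy for $(P_k)$ has finite convergence when the data of
\eqref{bop} are generic is left open in \cite[Section~3.2]{NWYZ}. There is also a
broader question. The user is free to choose the LME, the extensions and the
number of cuts. How much can better choices achieve at a given relaxation order?

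\subsection*{Contributions}
We define a value $\theta_l\le F^*$ that accounts for all these choices at once
(Definition~\ref{def:theta}). It allows certificates of degree $2l$ to use every
cut whose extension has degree at most $2l$, every polynomial inequality valid on
$\mc L$, and all products of these. The extensions may be rational, with positive
denominators. Thus local optimality conditions of every order are included. For
all $n,p\ge2$, we construct a nonempty open set of problems with the following
properties (Theorem~\ref{thm:main}).
\begin{itemize}
\item The error $F^*-\theta_l$ is of exact order $l^{-2}$.
\item With a suitable first extension and an LME with positive denominators, the
algorithm stops at $(P_1)$, and the hierarchy for $(P_1)$ has error of exact order
$l^{-2}$. So all cuts together improve on this one cut by at most a constant factor.
\item For simple problems with constant extensions, the algorithm never stops, and
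solving $(P_k)$ exactly requires an order at least exponential in $k$.
\end{itemize}
The set is a neighborhood of a simple problem with linear $F$ and quadratic $f$.
Since it is open, no genericity assumption excludes it.

We then locate where finite convergence is first lost. For generic simple problems
with polynomial LMEs, it holds for $(P_0)$ under archimedeanness
(Proposition~\ref{prop:P0}). It fails for $(P_1)$ on an open set, even with constant
extensions (Example~\ref{ex:P1}). If $Z(x)$ depends on $x$, there is an open set of
problems with a strongly convex lower level on which no relaxation of any $(P_k)$
reaches $F^*$ (Example~\ref{ex:convex}).

The closest earlier results concern one fixed list of constraints.
Stengle \cite{Ste} proved a lower bound of order $l^{-2}$ for a degenerate
description of an interval. The use of Markov-type inequalities for lower bounds
and of Chebyshev polynomials for upper bounds goes back to that work; see
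\cite{HS} for recent univariate results. For a fixed archimedean description, the
error is now known to be $O((\log l)^4/l^2)$ \cite{ZG}; see also \cite{B+}.
Bounds on the exact order under the classical optimality conditions are given in
\cite{Huang}, and a family with unbounded exact order in \cite{HLM}. The
degeneracy of value function constraints is classical \cite{YZ}. The defect in
Stengle's example disappears when one adds a suitable constraint or perturbs the
data generically. Our bound survives perturbation of the data, and it is uniform
over an infinite family of cuts, which may be chosen anew for each $l$.

Section~\ref{sc:pre} recalls the method and the results we quote.
Section~\ref{sc:low} proves a general lower bound. Section~\ref{sc:hard} constructs
the open set and proves that the bound is sharp. Section~\ref{sc:sub} treats the
first sub-problems, and Section~\ref{sc:con} concludes.

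\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $e_j$ is the $j$th unit vector. SOS means
sum of squares, and LICQ is the linear independence constraint qualification for
$(P_x)$. The letters $\kappa,C$ denote positive constants that may change from
line to line. They never depend on the relaxation order.

\subsection{Moment-SOS relaxations}
Consider constraints $a_i\ge0$, $b_j=0$. Their \emph{module} $M$ consists of all
sums $\sigma_0+\sum\sigma_ia_i+\sum\pi_jb_j$, where the $\sigma_i$ are SOS and the
$\pi_j$ are polynomials. The subset $M[d]$ is obtained by requiring each summand to
have degree at most $d$. The relaxation of order $l$ for minimizing $F$ has the
value $\sup\{\gamma:F-\gamma\in M[2l]\}$. \emph{Finite convergence} means that this
value equals the minimum for some $l$. The module is \emph{archimedean} if
$\{a\ge0\}$ is compact for some $a\in M$. It then contains every polynomial that is
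positive on the feasible set \cite{Put}. We use Marshall's boundary Hessian theorem
\cite[Theorem~9.5.3]{Mar} in the following form (cf.\ \cite{Nie14}).

\begin{theorem}\label{thm:bhc}
Let $M$ be archimedean and let $E\ge0$ on its feasible set. Suppose that at each
feasible zero of $E$ there are $a_1,\dots,a_k\in M$, vanishing there with linearly
independent gradients, and $\nu_1,\dots,\nu_k>0$, such that $E-\sum\nu_ia_i$ has zero
gradient and its Hessian is positive definite on
$\{\nabla a_1,\dots,\nabla a_k\}^\perp$. Then $E\in M$.
\end{theorem}

We also need Sadullaev's growth estimate \cite{Sad}.

\begin{theorem}\label{thm:sad}
Let $X$ be a connected complex submanifold of an open subset of $\mathbb C^d$,
contained in an algebraic set of the same dimension. Let $K,K'\subset X$ be compact,
with $K$ not pluripolar in $X$. Then there is $A$ such that
$\max_{K'}|N|\le e^{A\deg N}\max_K|N|$ for all polynomials $N$.
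\end{theorem}

\subsection{Lagrange multiplier expressions and the algorithm}
We call $\om\in\mc U$ a \emph{KKT point} if
$\nabla_zf=\sum\lmd_j\nabla_zg_j$ and all $\lmd_jg_j=0$ at $\om$, for some
$\lmd\ge0$. An LME consists of polynomials $\phi_j$ and nonzero polynomials $d_j$,
with $d_j\ge0$ on $\mc U$, such that $d_j(\om)\lmd_j=\phi_j(\om)$ for all such
$\om,\lmd$. Let $D$ be the least common multiple of the $d_j$ and $D_j=D/d_j$. The
set $\mc U_0$ is described by
\begin{equation}\label{U0}
h\ge0,\quad g\ge0,\quad \phi_j\ge0,\quad \phi_jg_j=0,\quad
D\nabla_zf-{\textstyle\sum_j}D_j\phi_j\nabla_zg_j=0 .
\end{equation}
It contains all KKT points. The LME is \emph{positive} if all $d_j>0$ on $\mc U$. In
that case $\mc U_0$ equals the set of KKT points. If the LICQ holds on $\mc U$, the
construction of \cite[Section~4.1]{NWYZ} gives a positive LME, and
$\mc L\subseteq\mc U_0$ for every LME.

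\begin{alg}[\cite{NWYZ}]\label{alg}
For $k=0,1,\dots$, find a minimizer $\om^{(k)}=(x^{(k)},y^{(k)})$ of
\[
(P_k)\qquad F_k^*:=\min\{F(\om):\om\in\mc U_k\}.
\]
Stop if $y^{(k)}\in S(x^{(k)})$. Otherwise choose $z^{(k)}\in S(x^{(k)})$ and a
polynomial map $q^{(k)}$ with $q^{(k)}(\om^{(k)})=z^{(k)}$ and
$q^{(k)}(x,y)\in Z(x)$ on $\mc U$. Obtain $\mc U_{k+1}$ by adding the cut
\eqref{cut} for $q^{(k)}$.
\end{alg}

For simple problems, the choice in \cite{NWYZ} is the constant extension
$q^{(k)}\equiv z^{(k)}$. We write $M_k$ for the module of $(P_k)$ and
$\rho_{k,l}$ for the value of its relaxation of order $l$.

\subsection{Perturbations of the data}\label{ssc:pert}
Our open sets are neighborhoods of explicit \emph{base data}
$\bar F,\bar f,\bar g,\bar h$. In each case $\bar h_0$ and $\bar g_3$ are ball
constraints, and we require $\deg h_0,\deg g_3\le2$. For every other polynomial we
fix an arbitrary degree bound, at least its base degree. Let $\eta$ be the largest
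difference between a coefficient of the data and the corresponding base coefficient.
For small $\eta$, the ball constraints keep $\mc U$, and $Z(x)$ for
$(x,y)\in\mc U$, inside fixed balls, and they make every $M_k$ archimedean. On these
balls, the data and their derivatives differ from the base ones by $O(\eta)$. The
estimates $O(\eta)$ and $o(1)$ refer to $\eta\to0$ and are uniform in the data.

\section{Lower bounds for relaxation orders}\label{sc:low}

\subsection{A Markov-type inequality}
Consider $n+p$ real polynomial equations in $(u,\om)\in\re^2\times\re^{n+p}$, with a
solution at $u=0$ where the Jacobian in $\om$ is invertible. We call the implicit
function $\om=\psi(u)$ a \emph{chart}. Fix $R>0$ so small that $\psi$ is
holomorphic, and the Jacobian stays invertible, near the polydisc
$\|u\|_\infty\le R$. Put $\Gamma=[0,R]^2$. A real square is not pluripolar, so
Theorem~\ref{thm:sad}, applied to the graph of $\psi$, gives
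\begin{equation}\label{BW}
\max_{u\in\mathbb C^2,\ \|u\|_\infty\le R}|N(\psi(u))|\le
e^{A\deg N}\max_{u\in\Gamma}|N(\psi(u))| .
\end{equation}
A polynomial $N$ is \emph{flat} if $N(\psi(u))=O(\|u\|^2)$ as $u\to0$.

\begin{lemma}\label{lm:markov}
There is $C$ with the following property. If $m\ge1$, $N$ is flat, $\deg N\le m$ and
$|N(\psi(u))|\le m^{-2}+u_1+u_2$ on $\Gamma$, then
\[
|N(\psi(u))|\le Cm^2\|u\|_\infty^2\qquad\text{for }\|u\|_\infty\le R/m^2 .
\]
\end{lemma}
\begin{proof}
Let $B=\{\zeta\in\mathbb C:|\zeta|\le\sqrt R,\ \operatorname{Im}\zeta\ge0\}$. On
$B\times B$ define
\[
\Psi(\zeta_1,\zeta_2)=
\frac{m^2N(\psi(\zeta_1^2,\zeta_2^2))}{(m\zeta_1+\mathrm i)^2(m\zeta_2+\mathrm i)^2}.
\]
At real points the denominator has modulus $(1+m^2\zeta_1^2)(1+m^2\zeta_2^2)$, so
$|\Psi|\le1$ there. On $B\times B$ it has modulus at least one, so \eqref{BW} gives
$|\Psi|\le e^{A'm}$ with $A'>0$ independent of $N,m$. The harmonic measure of the
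circular arc of $B$, seen from $\zeta$, is
\[
\frac2\pi\arg\frac{\sqrt R+\zeta}{\sqrt R-\zeta}\le\frac{2|\zeta|}{\sqrt R}.
\]
Apply the two-constants theorem first in $\zeta_1$, with $\zeta_2$ real, and then in
$\zeta_2$. It gives $|\Psi|\le e^{4A'}$ when $|\zeta_1|,|\zeta_2|\le\sqrt R/m$. Every
complex number has a square root in the closed upper half-plane. Hence
$|N\circ\psi|\le(1+\sqrt R)^4e^{4A'}m^{-2}$ on the polydisc of radius $R/m^2$. Since
$N$ is flat, the Schwarz lemma on complex lines through $0$ improves this bound by the
factor $(m^2\|u\|_\infty/R)^2$.
\end{proof}

For the rest of this section, put $\Phi=F-F(\psi(0))$. We fix $\bar u\in\re^2$, write
$\om_t=(x_t,y_t)=\psi(t\bar u)$, and assume
\begin{equation}\label{descent}
\tfrac{d}{dt}F(\om_t)\big|_{t=0}<0 .
\end{equation}

\begin{lemma}\label{lm:gap}
Let $L>0$. For every sufficiently small $t_0>0$ there is $\kappa>0$ with the
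following property. If $m\ge1$, $N$ is flat, $\deg N\le m$, and
\[
|N|\le L(\Phi+\eps)\ \text{ on }\psi(\Gamma),\qquad
\Phi+\eps\ge-L|N|\ \text{ at }\om_t,\ \ t=t_0/m^2,
\]
then $\eps\ge\kappa/m^2$.
\end{lemma}
\begin{proof}
We may assume $\eps\le m^{-2}$. Since $\Phi(\psi(u))\le C(u_1+u_2)$ on $\Gamma$,
Lemma~\ref{lm:markov} applies to a fixed multiple of $N$. If
$t_0\|\bar u\|_\infty\le R$, it gives $L|N(\om_t)|\le C_1m^2t^2=C_1t_0t$, with $C_1$
independent of $t_0$. By \eqref{descent}, there is $\kappa_1>0$ with
$\Phi(\om_t)\le-\kappa_1t$ for small $t>0$. Thus $\eps\ge(\kappa_1-C_1t_0)t_0/m^2$.
\end{proof}

For one fixed list of constraints, this has an immediate consequence.

\begin{cor}\label{cor:fixed}
Suppose that the constraints of a module $M$ hold on $\psi(\Gamma)$, and that each
inequality is either flat or valid at $\om_t$ for all small $t>0$. Then there is
$\kappa>0$ such that $\Phi+\eps\in M[2l]$ implies $\eps\ge\kappa/l^2$.
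\end{cor}
\begin{proof}
The equations vanish on the whole chart, by the identity theorem. Apply
Lemma~\ref{lm:gap} with $L=1$ and $m=2l$, taking for $N$ the sum of the terms
$\sigma_ia_i$ with $a_i$ flat.
\end{proof}

\subsection{A bound for all cuts at once}
The constant in Corollary~\ref{cor:fixed} depends on the constraints. Indeed, a cut
can be positive at $\psi(0)$ and yet exclude points $\om_t$ with $t$ arbitrarily
small. We now remove this dependence.

\begin{defi}\label{def:theta}
An \emph{extension} is a map $q=a/r$, with $a\in\re[\om]^p$ and $r\in\re[\om]$, such
that $r>0$ and $q(x,y)\in Z(x)$ on $\mc L$. Its degree is $\max(\deg a,\deg r)$. Its
\emph{cut} is the polynomial
\[
c_q=r^\delta\big(f(x,q)-f(x,y)\big),\qquad \delta=\max(2,\deg_zf).
\]
A \emph{term of order $l$} is a polynomial $b\,c_{q_1}\cdots c_{q_s}$ of degree at most
$2l$, where $s\ge1$, the polynomial $b$ is nonnegative on $\mc L$, and the extensions
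$q_i$ have degree at most $2l$. Let $\theta_l$ be the supremum of all $\gamma$ such that
\begin{equation}\label{cert}
F-\gamma\ge T_1+\dots+T_J\quad\text{on }\mc L
\end{equation}
for some $J\ge0$ and some terms $T_i$ of order $l$.
\end{defi}

Every term is nonnegative on $\mc F$, so $\theta_l\le F^*$. If the LICQ holds on
$\mc U$, then \eqref{U0} holds on $\mc L$, and therefore
\begin{equation}\label{dominate}
\rho_{k,l}\le\theta_l\quad\text{whenever }q^{(0)},\dots,q^{(k-1)}
\text{ have degree at most }2l .
\end{equation}
The same is true for relaxations that use products of the constraints.

\begin{theorem}\label{thm:crit}
Let $\psi(0)=\om^*=(x^*,y^*)$ be a minimizer of \eqref{bop}, and assume
\eqref{descent}. Suppose there are $\alpha>0$ and a quadratic form $Q$ on $\re^p$ such
that:
\begin{itemize}
\item[(a)] each $(x,y)\in\psi(\Gamma)$ lies in $\mc U$, and
$f(x,z)-f(x,y)\ge\alpha\|z-y\|^2$ for all $z\in Z(x)$;
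\item[(b)] for small $t>0$, $\om_t\in\mc L$ and
$f(x_t,z)-f(x_t,y_t)\ge Q(z-y_t)$ for all $z\in Z(x_t)$;
\item[(c)] $Q(z-y^*)\ge\alpha\|z-y^*\|^2$ for all $z\in Z(x^*)$.
\end{itemize}
Then there is $\kappa>0$ such that $\theta_l\le F^*-\kappa/l^2$ for all $l\ge1$.
\end{theorem}
\begin{proof}
The idea is to replace each violated cut by a flat polynomial. For an extension $q$,
let $\Pi_q$ be the orthogonal projection onto $(q(\om^*)-y^*)^\perp$. Write
$W\in\re^p$ as $W'+\Pi_qW$. Then $W'$ is a multiple of $q(\om^*)-y^*$, so
$Q(W')\ge\alpha\|W'\|^2$ by (c). With $\|Q\|$ the operator norm, we get
\begin{equation}\label{proj}
Q(W)\ge\alpha\|W'\|^2-2\|Q\|\|W'\|\|\Pi_qW\|-\|Q\|\|\Pi_qW\|^2\ge-C_0\|\Pi_qW\|^2,
\end{equation}
where $C_0=\|Q\|+\|Q\|^2/\alpha$ does not depend on $q$. Define the polynomial
\[
\tilde c_q=r^{\delta-2}\|\Pi_q(a-ry)\|^2=r^\delta\|\Pi_q(q-y)\|^2 .
\]
It is flat, because $\Pi_q(a-ry)$ vanishes at $\om^*$. By (a), (b) and \eqref{proj},
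\begin{equation}\label{sandwich}
c_q\ge\alpha\tilde c_q\ge0\ \text{ on }\psi(\Gamma),\qquad
c_q\ge-C_0\tilde c_q\ \text{ at }\om_t
\end{equation}
for all $t$ in the range of (b). This range is also independent of $q$.

Let $L=\max(C_0,1/\alpha)$. Fix $t_0$ small enough for (b) and Lemma~\ref{lm:gap}, and
put $m=(2\delta+4)l$ and $t=t_0/m^2$. Suppose \eqref{cert} holds, and let
$\eps=F^*-\gamma$. Let $I$ be the set of $i$ with $T_i(\om_t)<0$. For $i\in I$, some
factor $c_q$ of $T_i$ is negative at $\om_t$. Replace this one factor by $\tilde c_q$,
and call the result $N_i$. Then $N_i$ is flat and
\[
\deg N_i\le2l+2l(\delta-2)+2(2l+1)\le m .
\]
By \eqref{sandwich}, $0\le\alpha N_i\le T_i$ on $\psi(\Gamma)$ and
$|T_i(\om_t)|\le C_0|N_i(\om_t)|$. Set
\[
N=\sum_{i\in I}\operatorname{sign}(N_i(\om_t))\,N_i .
\]
All terms are nonnegative on $\psi(\Gamma)\subseteq\mc F$, so there
$|N|\le\alpha^{-1}\sum_iT_i\le L(\Phi+\eps)$. At $\om_t$ we have
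$\Phi+\eps\ge\sum_{i\in I}T_i\ge-L|N|$. Lemma~\ref{lm:gap} gives $\eps\ge\kappa/m^2$.
\end{proof}

\section{Construction of hard problems}\label{sc:hard}

Let $n,p\ge2$. Throughout this section, the index $i$ in $x_i$ and $h_i$ runs over
$3,\dots,n$. The base data are
\begin{equation}\label{base}
\begin{aligned}
\bar F&=-x_1-x_2+3y_1+5y_2+\textstyle\sum_ix_i,&
\bar h_0&=1-\|x\|^2-\|y\|^2,\quad \bar h_i=x_i,\\
\bar f&=\tfrac12\|z\|^2+3z_1z_2-x_1z_1-x_2z_2,&
\bar g&=(z_1,\ z_2,\ 25-\|z\|^2).
\end{aligned}
\end{equation}
We perturb all of them as in Section~\ref{ssc:pert}. In particular, $g$ may depend on $x$.

\begin{theorem}\label{thm:main}
For sufficiently small $\eta$, problem \eqref{bop} has a unique minimizer, the LICQ holds
on $\mc U$, and there is $\kappa>0$, depending only on the problem, such that:
\begin{itemize}
\item[(i)] $F^*-\theta_l\ge\kappa/l^2$ for all $l\ge1$.
\item[(ii)] If the problem is simple, then Algorithm~\ref{alg} with constant extensions
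and any LME never stops, and $\rho_{k,l}=F_k^*$ implies $l\ge\kappa\,2^{\kappa k}$.
\item[(iii)] For every positive LME, one can choose $q^{(0)}$ so that
Algorithm~\ref{alg} stops at $k=1$ and, for some $C$ and all large $l$,
\[
\kappa/l^2\le F^*-\theta_l\le F_1^*-\rho_{1,l}\le C/l^2 .
\]
\end{itemize}
\end{theorem}

\subsection{The minimizer and the lower bound}
For small $\eta$, we have $g_3>0$ and $\nabla_zg_j=e_j+O(\eta)$ $(j=1,2)$ on $\mc U$, so
the LICQ holds. Put $\mu_1=y_1+3y_2-x_1$ and $\mu_2=3y_1+y_2-x_2$. Then
\begin{equation}\label{Fmu}
\nabla_z\bar f(\om)=(\mu_1,\mu_2,y_3,\dots,y_p),\qquad
\bar F=\mu_1+\mu_2-y_1+y_2+\textstyle\sum_ix_i .
\end{equation}
The linear forms $\mu_1,\mu_2,y_1,\dots,y_p,x_3,\dots,x_n$ are a basis. By the implicit
function theorem, the system
\[
g_1=g_2=0,\qquad\nabla_zf=0,\qquad h_i=0
\]
has a unique solution $\om^*=(x^*,y^*)$ near $0$, and $\om^*=O(\eta)$.

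\begin{lemma}\label{lm:opt}
There is $\kappa_0>0$ such that, for all small $\eta$ and all $\om\in\mc U$,
\[
f(\om)-v(x)\le\kappa_0\|\om-\om^*\|^2\quad\Longrightarrow\quad
F(\om)-F(\om^*)\ge\kappa_0\|\om-\om^*\| .
\]
\end{lemma}
\begin{proof}
First consider the base data on the cone $K=\{z:z_1,z_2\ge0\}$. The quadratic part of
$\bar f$ in $z$ is $\frac12(z_1+z_2)^2+2z_1z_2+\frac12\sum_{j\ge3}z_j^2$. So a minimizer
$y$ of $\bar f(x,\cdot)$ on $K$ has one of three forms:
\[
y=0\ \ (x_1,x_2\le0),\qquad y=x_1e_1\ \ (x_1>0,\ x_1\ge x_2),\qquad
y=x_2e_2\ \ (x_2>0,\ x_2\ge x_1).
\]
In these cases $\bar F-\sum_ix_i$ equals $-x_1-x_2$, $2x_1-x_2$ and $4x_2-x_1$,
respectively. Hence $\bar F>0$ at every such pair $(x,y)\ne0$ with all $x_i\ge0$.

If the lemma fails, there is a sequence of problems with $\eta\to0$ and points
$\om\in\mc U$ with $\tau=\|\om-\om^*\|>0$, $f(\om)-v(x)\le o(1)\tau^2$ and
$F(\om)-F(\om^*)\le o(1)\tau$. We may assume that $(\om-\om^*)/\tau$ tends to a unit
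vector $(\xi,\zeta)$. The gradients of $F,g_1,g_2,h_i$ tend uniformly to the constant
base gradients. Therefore $\zeta\in K$, $\xi_i\ge0$ and $\bar F(\xi,\zeta)\le0$.

Let $\zeta'$ be interior to $K$ with $\|\zeta'\|\le2$. Since $\tau\le1+O(\eta)$, the point
$z=y^*+\tau\zeta'$ eventually lies in $Z(x)$. From $\nabla_zf(\om^*)=0$ and
$\nabla^2f=\nabla^2\bar f+O(\eta)$ we obtain
\[
-o(1)\le\tau^{-2}\big(f(x,z)-f(x,y)\big)=\bar f(\xi,\zeta')-\bar f(\xi,\zeta)+o(1).
\]
The minimizers of $\bar f(\xi,\cdot)$ on $K$ have norm at most one, so $\zeta$ is one of
them. Then $\bar F(\xi,\zeta)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Define a chart with $\psi(0)=\om^*$ by
\[
g_1=u_1,\qquad g_2=0,\qquad\nabla_zf=\lmd\nabla_zg_2,\qquad h_i=0,
\qquad\text{where }\lmd=3u_1+u_2 .
\]
Let $u$ be small with $u_1\ge0$, so that $(x,y)=\psi(u)\in\mc U$. For $z\in Z(x)$, put
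$W=z-y$ and $w_j=g_j(x,z)-g_j(x,y)$ for $j=1,2$. Then
\[
w_1\ge-u_1,\qquad w_2\ge0,\qquad w_j=W_j+O(\eta\|W\|).
\]
The function $(f-\lmd g_2)(x,\cdot)$ is stationary at $y$. Taylor's formula gives
\begin{equation}\label{taylor}
f(x,z)-f(x,y)=(\lmd+3w_1)w_2+\big(\tfrac12+O(\eta)\big)\|W\|^2 .
\end{equation}
We verify the hypotheses of Theorem~\ref{thm:crit} with
\[
\alpha=\tfrac15,\qquad Q(W)=3W_1W_2+\tfrac14\|W\|^2,\qquad\bar u=(2,-5).
\]

On $\Gamma$ we have $\lmd+3w_1\ge u_2\ge0$, so \eqref{taylor} gives (a). In particular
$\om^*\in\mc F$, and $\om^*$ is the unique minimizer by Lemma~\ref{lm:opt}.

At $\om_t$ we have $u_1=2t$ and $\lmd=t>0$. Thus $\lmd+3w_1>0$ for $z$ near $y_t$, and
$\om_t\in\mc L$. Dropping $\lmd w_2\ge0$ from \eqref{taylor} gives the inequality in (b).

At $\om^*$ we have $w_1,w_2\ge0$, so $W_1W_2\ge-O(\eta)\|W\|^2$. This gives (c).

For the base data, $\om_t=t(2e_1+5e_2,\,2e_1)$ and $\bar F(\om_t)=-t$. Hence the derivative
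in \eqref{descent} is $-1+O(\eta)$.
\end{proof}

\begin{remark}
Suppose the degree bound $d$ for $f$ is even and at least four. On a nonempty open subset
of our neighborhood, the degree $d$ part of $f(0,z)$ is positive definite. There
$\deg c_q=d\deg q$ for every polynomial $q$ of degree at least two. So the degree
restriction on polynomial extensions in Definition~\ref{def:theta} is automatic on this subset.
\end{remark}

\subsection{Constant extensions}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $c_j(\om)=f(x,z^{(j)})-f(x,y)$. We use conditions (a)--(c) just verified. If
$z^{(j)}\ne y^*$, then $c_j(\om^*)>0$ by (a). If $z^{(j)}=y^*$, then
$c_j(\om_t)\ge Q(y_t-y^*)\ge0$ by (b) and (c), since $Z(x)$ is constant. So for each $k$, we
have $\om_t\in\mc U_k$ for small $t>0$. Thus $F_k^*<F^*$, and the algorithm never stops.

Let $\tau_j=\|\om^{(j)}-\om^*\|\in(0,2]$. Lemma~\ref{lm:opt} gives
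$c_j(\om^{(j)})<-\kappa_0\tau_j^2$. By (a) and $f(x^{(j)},z^{(j)})\le f(x^{(j)},y^*)$,
\begin{align*}
\alpha\|z^{(j)}-y^*\|^2
&\le\big[f(x^*,z^{(j)})-f(x^*,y^*)\big]-\big[f(x^{(j)},z^{(j)})-f(x^{(j)},y^*)\big]\\
&\le C\tau_j\|z^{(j)}-y^*\| .
\end{align*}
So $\|z^{(j)}-y^*\|\le C\tau_j$. Together with $\nabla_zf(\om^*)=0$, this gives
$\|\nabla c_j\|\le C\tau_j$ on the ball $\|\om-\om^*\|\le2\tau_j$. Hence $c_j<0$ within
distance $\kappa_1\tau_j$ of $\om^{(j)}$, for some $\kappa_1>0$ independent of $j$. No later
iterate enters this ball.

By comparing volumes, each shell $2^{-s}<\|\om-\om^*\|\le2^{1-s}$ contains at most $J$
iterates, with $J$ independent of $s$. So some $j\le k$ has $\tau_j\le2^{2-k/J}$, and
\[
F^*-F_k^*\le F^*-F_j^*\le C\,2^{-k/J}.
\]
If $\rho_{k,l}=F_k^*$, then \eqref{dominate} and part (i) give $\kappa/l^2\le C\,2^{-k/J}$.
\end{proof}

\subsection{One cut attains the bound}
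Modules are not closed under multiplication by positive polynomials. The next lemma shows
that this costs little here.

\begin{lemma}\label{lm:mult}
Let $M$ be archimedean, let $a\in M$, and let the polynomial $b$ be positive on the feasible
set. Let $\sigma_m$ be SOS polynomials with degree $O(m)$ and coefficients bounded by
$e^{O(m)}$. Then $\sigma_mba+m^{-2}\in M[O(m)]$.
\end{lemma}
\begin{proof}
Scale $b$ and $a$ inversely so that $\tau=1-b$ satisfies $|\tau|<\vartheta<1$ on the feasible
set. If $\sigma$ is a fixed SOS and $C-\sigma\in M$, then factoring gives
$C^j-\sigma^j\in M[O(j)]$. We apply this to $\sigma=\tau^2$ and $\sigma=1+\|\om\|^2$.

Put $X=\sigma_ma$. If $\|X\|$ is the norm of its coefficient vector, then
$\|X\|^2(1+\|\om\|^2)^{\deg X}-X^2$ is SOS, by Lagrange's identity. So
$K^2-X^2\in M[O(m)]$ for some $K=e^{O(m)}$. With $A=(\tau/\vartheta)^{2j}$ and $B=X/K$,
\[
2(1-AB)=(A-B)^2+(1-A^2)+(1-B^2)\in M[O(m+j)].
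\]
The univariate polynomial $1-s+s^{2j}$ is nonnegative, hence SOS. Therefore
\[
bX+K\vartheta^{2j}=(1-\tau+\tau^{2j})X+K\vartheta^{2j}(1-AB)\in M[O(m+j)].
\]
Choose $j=O(m)$ with $K\vartheta^{2j}\le m^{-2}$.
\end{proof}

For the base data, the extension we need is $q=y+y_1\bar V$ with $\bar V=-e_1+3e_2$. Its cut is
$y_1(-\mu_1+3\mu_2-4y_1)$. The proof perturbs this cut, and then approximately divides it by
the factor $y_1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
\emph{Step 1: the initial loop.} We have the identity
\[
11\bar F+(x_1+3x_2+y_1)=10\mu_1+8\mu_2+17y_2+11\textstyle\sum_ix_i .
\]
The right side is nonnegative at base KKT points. By the Cauchy--Schwarz inequality, the base
problem $(P_0)$ has the unique minimizer $\hat\om=(e_1+3e_2,\,e_1)/\sqrt{11}$.

As $\eta\to0$, limits of KKT points are base KKT points. Conversely, $s\hat\om$ is such a limit
for each $s\in(0,1)$: solve $g_1=s/\sqrt{11}$, $g_2=0$, $\nabla_zf=0$, $h_i=0$. Hence
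$\om^{(0)}=\hat\om+o(1)$. Every strictly feasible point of the base lower level problem remains
feasible for small $\eta$. So all points of $S(x^{(0)})$ tend to the unique base solution
$3e_2/\sqrt{11}$. Thus the algorithm does not stop at $k=0$, and
\[
\hat V:=(z^{(0)}-y^{(0)})/g_1(\om^{(0)})=\bar V+o(1).
\]

\emph{Step 2: the extension.} Define the polynomial $\chi(\om,s)$ by
\[
g_1\big(x,\,y+g_1(\om)(\hat V+se_1)\big)=g_1(\om)\chi(\om,s).
\]
Then $\chi(\om^{(0)},0)\ge0$. Moreover, $\chi-s$ has bounded degree, and its coefficients are
bounded by some $\beta=o(1)$. Set
\[
s(\om)=-\frac{\nabla_\om\chi(\om^{(0)},0)^T(\om-\om^{(0)})}{\partial_s\chi(\om^{(0)},0)}
+\sqrt\beta\,\|\om-\om^{(0)}\|^2 .
\]
The function $\chi(\om,s(\om))$ has zero gradient at $\om^{(0)}$, and its Hessian on
$\|\om\|\le2$ is $2\sqrt\beta I+O(\beta)\succeq0$. So it is nonnegative on $\mc U$. Let
\[
V=\hat V+s(\om)e_1,\qquad q^{(0)}=y+g_1V .
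\]
Then $q^{(0)}(\om^{(0)})=z^{(0)}$. On $\mc U$ we have $V=\bar V+o(1)$ and
\[
g_1(x,q^{(0)})\ge0,\quad g_2(x,q^{(0)})=g_2+(3+o(1))g_1\ge0,\quad
\|q^{(0)}\|\le1+\sqrt{10}+o(1).
\]
The last bound gives $g_3(x,q^{(0)})>0$. Hence $q^{(0)}$ is admissible in Algorithm~\ref{alg}.
By Taylor's formula, its cut is
\[
c=g_1\,(V^T\nabla_zf+Bg_1),
\]
where the polynomial $B$ equals $-4+o(1)$ on $\mc U$.

\emph{Step 3: certificates of fixed degree.} After multiplying the last equation of \eqref{U0}
by a polynomial, we may use it with $D=d_1d_2d_3$. By the Weierstrass theorem, there is a
polynomial $\pi$ with $\pi D$ as close to $1$ on $\mc U$ as we wish. We include this error in
$o(1)$. Put $\Lambda_j=\pi D_j\phi_j$ and $a_j=V^T\nabla_zg_j$. On $\mc U$ we have
$a_1=-1+o(1)$ and $a_2=3+o(1)$. Choose a constant $A$ with $a_3+Ag_3>0$ on $\mc U$, and define
\[
Y=(2+a_1)\Lambda_1+a_2\Lambda_2+(a_3+Ag_3)\Lambda_3+\pi DBg_1 .
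\]
Let $M^+$ be the set of finite sums of products $ba$, with $a\in M_1$ and $b>0$ on $\mc U$. The
difference $g_1Y-\pi Dc$ lies in the ideal of the equations \eqref{U0}, and $\pi DB+5>0$ on
$\mc U$. Hence
\begin{equation}\label{Mplus}
g_1Y\in M^+,\qquad Y+5g_1\in M^+ .
\end{equation}

We claim that $E:=F-F^*-\frac27Y$ lies in $M_0$. Let $\om\in\mc U_0$ and $\Delta=\om-\om^*$. The
multipliers are $\lmd_j=\phi_j/d_j$, so $\Lambda_j=\pi D\lmd_j$ and $\lmd_3=0$. By the
stationarity equation, the forms $\mu_1,\mu_2,y_1,y_2,x_i$ take at $\Delta$ the nonnegative values
$\lmd_1,\lmd_2,g_1,g_2,h_i$, and $y_3,\dots,y_p$ vanish at $\Delta$, all up to
$O(\eta\|\Delta\|)$. So $\|\Delta\|$ is at most a fixed multiple of
$\lmd_1+\lmd_2+g_1+g_2+\sum_ih_i$. By \eqref{Fmu},
\begin{equation}\label{Epos}
E=\tfrac17(5\lmd_1+\lmd_2+g_1)+g_2+\textstyle\sum_ih_i+o(1)\|\Delta\|\ge\kappa\|\Delta\| .
\end{equation}
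Thus $E\ge0$ on $\mc U_0$, and $\om^*$ is its only zero there.

Next consider the convex cone $\mc C=\{\nabla a(\om^*):a\in M_0,\ a(\om^*)=0\}$. Let $\Delta$ lie in
its dual cone, and let a dot denote the derivative at $\om^*$ along $\Delta$. All $\phi_j$ vanish at
$\om^*$. Put $\dot\lmd_j=\dot\phi_j/d_j(\om^*)$. Differentiating \eqref{U0} gives
\[
\dot\lmd_1,\dot\lmd_2,\dot g_1,\dot g_2,\dot h_i\ge0,\qquad\dot\lmd_3=0,\qquad
(\nabla_zf)^{\textstyle\cdot}=\dot\lmd_1\nabla_zg_1+\dot\lmd_2\nabla_zg_2 .
\]
These are the relations used for \eqref{Epos}, so the same calculation gives
$\dot E\ge\kappa\|\Delta\|$. The dual cone is nonzero, as it contains $\partial_{u_1}\psi(0)$.
Therefore $\nabla E(\om^*)$ is a nonzero interior point of $\mc C$. It is then a combination, with
positive coefficients, of $n+p$ linearly independent vectors of $\mc C$. Theorem~\ref{thm:bhc}
applies with a vacuous Hessian condition, and $E\in M_0$.

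\emph{Step 4: division by $g_1$.} Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$.
Define the polynomials
\[
K_m(s)=\frac{1-\mathsf T_m(1-s)}{m^2s},\quad A_m(s)=\frac{1-K_m(s)}s,\quad
B_m(s)=\frac{1+\mathsf T_m(1-s)}{m^2}.
\]
They are nonnegative on $(-\infty,2]$. This follows from $|\mathsf T_m|\le1$ and
$|\mathsf T_m'|\le m^2$ on $[-1,1]$, and $\mathsf T_m(1+t)\ge1+m^2t$ for $t\ge0$. So each has the
form $\sigma+(2-s)\sigma'$, with $\sigma,\sigma'$ SOS of degree at most $m$. These SOS polynomials
are bounded by $e^{O(m)}$ on $[0,1]$, and hence so are their coefficients. Direct expansion shows
\[
Y+10/m^2=A_m(g_1)\,g_1Y+K_m(g_1)\,(Y+5g_1)+5B_m(g_1).
\]
Since $2-g_1>0$ on $\mc U$, \eqref{Mplus} writes the right side as a fixed number of products
covered by Lemma~\ref{lm:mult}. Thus $Y+C/m^2\in M_1[O(m)]$. As $F-F^*=E+\frac27Y$, we get
$\rho_{1,l}\ge F^*-C/l^2$ for large $l$.

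Letting $m\to\infty$ shows that $Y\ge0$ on $\mc U_1$. By \eqref{Epos}, $\om^*$ is the only minimizer
of $(P_1)$. So $F_1^*=F^*$ and the algorithm stops at $k=1$. The remaining inequalities are
\eqref{dominate} and part (i).
\end{proof}

\section{Finite convergence of the sub-problems}\label{sc:sub}

For generic simple problems, finite convergence is not lost before the first cut. Write the KKT
equations $\sum\lmd_j\nabla g_j=\nabla_zf$, $\lmd_jg_j=0$ as $G(y)\lmd=\hat f(\om)$. For generic
$g$, the matrix $G$ has a polynomial left inverse $W$ \cite{Nie19}. This gives the
\emph{polynomial LME} $\phi=W\hat f$, $d_j=1$. The next proof combines Theorem~\ref{thm:bhc} with
the transversality argument for complementarity constraints in \cite{SS}.

\begin{prop}\label{prop:P0}
Fix the dimensions, the numbers of constraints and positive degree bounds. For simple problems
outside a proper algebraic subset of the data, the following holds. If $(P_0)$ is formed with a
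polynomial LME, is feasible, and has an archimedean module, then $F-F_0^*\in M_0$.
\end{prop}
\begin{proof}
Let $\tilde M$ be the module of $h,g,\lmd\ge0$, $G\lmd=\hat f$, in the variables $(\om,\lmd)$. Its
ideal contains $\lmd-\phi=W(G\lmd-\hat f)$. So $\tilde M$ is archimedean, and the substitution
$\lmd=\phi$ maps it into $M_0$. It suffices to show $F-F_0^*\in\tilde M$.

Call a subset $J$ of the polynomials $h_i,g_j,\lmd_j$ \emph{admissible} if it contains $g_j$ or
$\lmd_j$ for every $j$. Let $X_J$ be defined by the stationarity equation and $a=0$ $(a\in J)$.
Apply Sard's theorem to the constant terms of $h,g$ and the terms of $f$ linear in $z$. For almost
all data, the equations of every $X_J$ have independent gradients.

For admissible $J$, the manifold $X_J$ lies in the graph of $\phi$, so it embeds into $\om$-space.
Apply Sard's theorem again, to the linear terms of $F$. For almost all data, $F|_{X_J}$ is a Morse
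function with no critical point on any hypersurface $X_{J\cup\{a\}}$, $a\notin J$. The exceptional
data form a semialgebraic null set, which lies in a proper algebraic subset.

Take a minimizer with active set $J$. Nearby, $X_J$ is feasible, so $F|_{X_J}$ has zero gradient and
positive definite Hessian. Let $a\in J$. If $J\setminus\{a\}$ is admissible, then the side $a\ge0$ of
$X_{J\setminus\{a\}}$ is locally feasible. The multiplier of $a$ is then nonnegative and nonzero.
Otherwise the complementary partner $a'$ of $a$ is positive at the minimizer, and we replace $a$ by
the equation $aa'=0$. Adding multiples of the equations to $F$ makes their multipliers positive at all
of the finitely many minimizers. Now Theorem~\ref{thm:bhc} applies.
\end{proof}

The first constant cut can already destroy finite convergence.

\begin{exm}\label{ex:P1}
Let $n=p=2$ and $H(z)=(2z_1-z_2)(2z_2-z_1)$. Consider the base data
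\begin{gather*}
\bar F=x_1+x_2-13y_1+30y_2,\qquad\bar f=x^Tz+H(z),\qquad\bar g=(z_1,\ z_2,\ 1-\|z\|^2),\\
\bar h_0=25-\|x\|^2-\|y\|^2,\qquad\bar h_1=\tfrac34-y_1-y_2,\qquad\bar h_2=x_2-8y_1+3 .
\end{gather*}
\emph{For all simple problems with small $\eta$, with a positive LME and the constant extension, there
is $\kappa>0$ such that $F_1^*-\rho_{1,l}\ge\kappa/l^2$ for all $l$.}
\end{exm}
\begin{proof}
Again $g_3>0$ on $\mc U$. With $(\mu_1,\mu_2)=\nabla_z\bar f(\om)$, we have
\[
\bar F=\mu_1+\bar h_1+\bar h_2+26y_2-\tfrac{15}4=\mu_1+\mu_2-14y_1+29y_2 .
\]
By the first identity, the base problem $(P_0)$ has the unique minimizer $(3,3,\frac34,0)$. This KKT point
persists under perturbation: solve $g_2=h_1=h_2=0$ and $\nabla_zf=\lmd\nabla g_2$, with $\lmd$ near
$27/4$. Hence $\om^{(0)}=(3,3,\frac34,0)+o(1)$.

Let $\tilde z$ be the common zero of $g_1,g_2$ near $0$. On the base lower level feasible set,
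$\bar f((3,3),z)\ge z_1+z_2$. So all points of $S(x^{(0)})$ tend to $0$. For feasible $z=o(1)$,
\[
f(x^{(0)},z)-f(x^{(0)},\tilde z)=(3+o(1))\big(g_1(z)+g_2(z)\big).
\]
Thus $S(x^{(0)})=\{\tilde z\}$, and the cut is $c=f(x,\tilde z)-f(x,y)$.

Let $\tilde\om=(\tilde x,\tilde z)\in\mc U_1$ be the point near $0$ with $\nabla_zf(\tilde\om)=0$. At a KKT
point, Taylor's formula for $f-\lmd_1g_1-\lmd_2g_2$ gives
\[
c=H(g_1,g_2)+O(\eta)(g_1+g_2)^2 .
\]
So $g_1\le(2+O(\eta))g_2$ on $\mc U_1$. By the second identity for $\bar F$, on $\mc U_1$ we have
\[
F-F(\tilde\om)=\lmd_1+\lmd_2-14g_1+29g_2+O(\eta)(\lmd_1+\lmd_2+g_1+g_2)\ge0 .
\]
Hence $F_1^*=F(\tilde\om)$.

Take the chart $\nabla_zf=0$, $g_1=3u_1+2u_2$, $g_2=2u_1+3u_2$ at $\tilde\om$. On it,
$c=(4u_1+u_2)(u_1+4u_2)+O(\eta\|u\|^2)$. So $c$ is flat and $\psi(\Gamma)\subseteq\mc U_1$. For
$\bar u=(3,-2)$, the points $\om_t$ have $g_1=5t$ and $g_2=0$, so they lie in $\mc U_0$. The derivative in
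\eqref{descent} is $-70+O(\eta)$. Corollary~\ref{cor:fixed} completes the proof.
\end{proof}

For convex lower levels with Slater's condition, $(P_0)$ is equivalent to \eqref{bop} if the LME is
positive \cite[Proposition~3.4]{NWYZ}. Without positivity, eliminating the multipliers can cause a loss
that no finite set of cuts repairs.

\begin{exm}\label{ex:convex}
Let $n=2$, $p=1$, and consider the base data
\[
\bar F=3y-x_2,\quad\bar h_0=1-\|x\|^2-y^2,\quad\bar f=\tfrac12(z-x_2)^2,\quad
\bar g=(z-x_1,\ z+x_1,\ 25-z^2).
\]
The constraint $\bar g_3$ is inactive on $\mc U$. If $\lmd_1,\lmd_2$ are kept as variables, then
$\bar F=\bar g_1+\bar g_2+\lmd_1+\lmd_2$ modulo the stationarity equation. This is an exact certificate of
degree one. In contrast, \emph{for small $\eta$, every LME and every finite set of polynomial extensions,
there is $\kappa>0$, depending on these choices, such that $F^*-\rho_{k,l}\ge\kappa/l^2$ for all $l$.}
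\end{exm}
\begin{proof}
The set $Z(x)$ is an interval on which $f(x,\cdot)$ is strongly convex. With $\mu=\partial_zf$, both $\mc F$
and the set of KKT points equal $\{\om\in\mc U:\mu\ge0,\ \mu g_1g_2=0\}$. Let $\om^*$ be the solution of
$g_1=g_2=\mu=0$ near $0$. On $\mc F$ we have $F-F(\om^*)=(1+O(\eta))(g_1+g_2+\mu)$, so $F^*=F(\om^*)$.

Take the chart $g_1=0$, $g_2=u_1$, $\mu=u_2$, and let $\bar u=(1,-2)$. Then $\psi(\Gamma)\subseteq\mc F$,
$\om_t\in\mc U$, and the derivative in \eqref{descent} is $-1+O(\eta)$. The polynomials $\phi_2,\phi_3$ vanish
on $\psi(\Gamma)$, hence on the chart. The polynomial $\phi_1$ vanishes on the edge $u_2=0$ of $\Gamma$, where
$\lmd=0$. It also vanishes on the edge $u_1=0$, whose points are limits of KKT points with $g_1>0$. So
$\phi_1$ is flat. A cut $c_q$ is positive at $\om^*$ if $q(\om^*)\ne y^*$. Otherwise it is flat, because
$\mu(\om^*)=0$. Apply Corollary~\ref{cor:fixed}.
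\end{proof}

\section{Conclusions and discussions}\label{sc:con}

The sub-problems of the Lagrange multiplier expression method do not have finite convergence for generic
bilevel data. On an open set of problems, the best error at order $l$ is of exact order $l^{-2}$, even when
all local optimality conditions and all cuts of Definition~\ref{def:theta} are available. Certifying accuracy
$\eps$ there takes an order proportional to $\eps^{-1/2}$. This is consistent with the convergence theorem of
\cite{NWYZ}, which assumes that every $(P_k)$ is solved exactly.

Two questions are not settled here. First, our constructions need $n\ge2$, and for simple problems also
$p\ge2$. We have not determined whether generic finite convergence holds for all $k$ in the remaining
dimensions. Second, Theorem~\ref{thm:crit} uses the form \eqref{cut} of the cuts. It does not cover a method
that divides a cut by a factor vanishing at the minimizer. For the problems of Section~\ref{sc:hard}, such a
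division gives the valid inequality $Y\ge0$, and then $F-F^*=E+\frac27Y$ is an exact certificate. It would be
useful to know when this can be done systematically.

\end{document}
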